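\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\def\bop{\noindent{\bf Proof.}\ }
\def\eop{\hfill$\Box$\medskip}
\def\bR{{\mathbb R}}
\def\P{{\rm P}}
\def\cR{{\mathcal R}}
\def\cK{{\mathcal K}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\eps{\varepsilon}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sh}{Sh}

\begin{document}

\title{Local Robustness at a Single Input Determines\\ the Components of a Generic ReLU Decision Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local robustness of a classifier at an input $x$ is the probability that a random perturbation of length $r$ leaves the label of $x$ unchanged. It is usually estimated from the geometry of the classifier. We ask how much of that geometry can be recovered from this one function of $r$. We consider fully connected ReLU networks of any depth and width on $\bR^d$, $d\ge2$, and discard an explicit null set of parameters and inputs. We prove that the function then determines every connected component of the decision boundary up to an orthogonal transformation about $x$, and that this ambiguity is unavoidable. In particular, a classifier with a connected boundary is determined up to congruence. We also characterize exactly what the radii $r<R$ reveal. Among networks with $W$ parameters, the function can be replaced by the robustness to Gaussian noise at $W+1$ random noise levels. The functions at $d+1$ random inputs determine the boundary with no ambiguity.
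\end{abstract}

\section{Introduction}

A simple test of a neural network is to add random noise to an input and record how often the label survives. Since Szegedy et al.~\cite{sz} found adversarial examples, the outcome of this test has been related to the geometry of the classifier in several ways. Fawzi et al.~\cite{fa} compared random and worst-case perturbations under a curvature assumption. Cohen et al.~\cite{co} turned the survival probability under Gaussian noise into a certified radius for a smoothed classifier. Levene and Harris~\cite{lh} fitted empirical curves to the growth of the error with the noise. K\r{u}rkov\'a~\cite{ku} studied the {\em local robustness} $\cR(f,x,r)$, the probability that a uniform perturbation of length $r$ preserves the label $f(x)$. She bounded it from below for deep ReLU networks by assigning a spherical cap to each face of the cell that contains $x$.

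We ask the converse question. {\em What does the robustness curve $r\mapsto\cR(f,x,r)$ at one input say about the network?} The curve averages over all directions, so one might expect it to give little beyond the distance from $x$ to the other class. For arbitrary classifiers this is so, because the labels can be rearranged freely on each sphere about $x$.

We show that generic ReLU networks behave in the opposite way. Two of them, with possibly different architectures, have the same curve at generic inputs if and only if their decision boundaries are congruent component by component, through isometries that match the inputs and the sides of the boundaries. The components may be unbounded and nonconvex. We also show that the curve on an interval $(0,R)$ is equivalent to the following data: the faces of the boundary that meet the ball of radius $R$, their incidences, and the corner at each of them up to an isometry fixing $x$.

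Earlier results on identifying ReLU networks use outputs~\cite{rk} or labels~\cite{ca} at many known points. Results closer to ours come from geometric tomography. Myroshnychenko, Tatarko and Yaskin~\cite{mty} proved that a centered ellipsoid is determined up to congruence by $d$ dual volumes, which in our terms are moments of its robustness curve. Kim, Yaskin and Zvavitch~\cite{kyz} studied what the sizes of sections reveal when their directions are forgotten. Waksman~\cite{wa} recovered generic convex polygons from their chord length distributions. Polytopes have also been recovered from data that retain directions, such as axial moments~\cite{gl} or, in dimension three, the covariogram~\cite{bi}. We know of no earlier version of our theorem even for convex polytopes in dimension $d\ge3$.

The proof replaces the bound by caps with an exact expansion indexed by chains of faces. This is a variant of the classical signed dissection into orthoschemes, used for Gaussian probabilities in~\cite{mhk}. The terms are linearly independent. Their Gaussian averages are iterated integrals in the sense of Chen~\cite{ch}, for which general independence criteria are known~\cite{de}; we give a direct proof that also works on a bounded interval of radii. The main geometric step is to rebuild the boundary from the terms of the expansion. It rests on a structural property of almost all ReLU networks: different faces of the decision boundary never span the same affine subspace.

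Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:exp} proves the expansion and the independence of its terms. Section~\ref{sec:deep} contains the structural theorem, the main results and their consequences. Section~\ref{sec:concl} discusses their limits.

\section{Preliminaries}\label{sec:prel}

Throughout, $d\ge2$. As in~\cite{ku}, a {\em network} has hidden layers of units with activation $\rho(t)=\max(t,0)$, followed by one Heaviside unit. Each unit has a bias and is connected to all units of the preceding layer. We number the units $1,\dots,n$ layer by layer, and write $z_j(y)$ for the argument of the activation of unit $j$ at the input $y\in\bR^d$. The {\em input-output (I/O) function} equals $1$ where $z_n>0$ and $0$ elsewhere.

A {\em polyhedron} is a nonempty intersection of finitely many closed half-spaces, and faces are taken to be nonempty. We use two standard facts (see~\cite{ms,sc}).
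\begin{itemize}
\item[(P1)] Any two maximal chains of faces between two given faces of a polyhedron are connected by a sequence of changes of one member at a time.
\item[(P2)] The minimal faces of a polyhedron are translates of one linear subspace. Any two are joined by a sequence of minimal faces in which consecutive ones lie in a common face of dimension one higher.
\end{itemize}

We call $f:\bR^d\to\{0,1\}$ {\em regular} if there is a finite family $\cK$ of polyhedra of dimension less than $d$, the {\em faces of $f$}, with the following properties. Their union $\Gamma_f$ is the {\em decision boundary}, and those of dimension $d-1$ are the {\em facets}.
\begin{itemize}
\item[(R1)] $\cK$ is closed under taking faces, its members have disjoint relative interiors, and each lies in a facet. The function $f$ is locally constant off $\Gamma_f$ and takes different values on the two sides of each facet.
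\item[(R2)] Each $(d-2)$-face lies in exactly two facets. Any two facets containing a face $F$ are joined by a sequence of facets in which consecutive ones share a $(d-2)$-face containing $F$.
\item[(R3)] Different faces have different affine hulls.
\end{itemize}
The indicator function of a $d$-dimensional polyhedron is regular. Theorem~\ref{th:struct} shows that so is the I/O function of almost every network.

Let $f$ be regular and $x\notin\Gamma_f$. Let $A$ be the closure of $\{y\notin\Gamma_f\mid f(y)=f(x)\}$. It is determined by $x$ and $\Gamma_f$, since the label changes exactly when a path in general position crosses a facet. With $\xi$ uniform on the sphere of radius $r$ about $0$, and $B_r(x)$ the open ball, put
$$\cR(f,x,r):=\P[f(x+\xi)=f(x)],\qquad V(f,x,r):=\vol_d(A\cap B_r(x)).$$
Hyperplanes meet spheres in null sets, so $\cR$ is continuous in $r$ and $\partial V/\partial r=|S^{d-1}|\,r^{d-1}\cR$. Thus $\cR$ and $V$ determine each other on every interval $(0,R)$.

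For $F,G\in\cK$ we write $G\lessdot F$ if $G\subset F$ and $\dim G=\dim F-1$. We also write $G\lessdot A$ for every facet $G$. For $F\in\cK\cup\{A\}$, let $p_F$ be the orthogonal projection of $x$ onto $\aff F$, and let $\delta(F):=\|p_F-x\|$. For $G\lessdot F$, let $\nu(F,G)$ be the unit vector parallel to $\aff F$ and orthogonal to $G$ that points out of $F$. The {\em signed height} $s(F,G)$ is defined by
$$p_G-p_F=s(F,G)\,\nu(F,G),\qquad\text{so that}\qquad s(F,G)^2=\delta(G)^2-\delta(F)^2 .$$

A {\em flag from $F$} is a chain $\cF=(F=F_0\gtrdot F_1\gtrdot\dots\gtrdot F_k)$ with $k\ge0$. We abbreviate $\nu_i=\nu(F_{i-1},F_i)$ and $s_i=s(F_{i-1},F_i)$. The vectors $\nu_1,\dots,\nu_k$ are orthonormal and form the {\em frame} of $\cF$. If $x=0$, then for every flag from $A$ and every $F\in\cK$,
\begin{equation}\label{eq:describe}
\begin{split}
\aff F_k&=\{y\mid \nu_i\cdot y=s_i,\ i=1,\dots,k\},\\
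F&=\{y\in\aff F\mid \nu(F,G)\cdot y\le s(F,G)\text{ for all }G\lessdot F\}.
\end{split}
\end{equation}
A flag is {\em proper} if all $s_i\ne0$. Its {\em word} and {\em sign} are then
$$w(\cF):=(|s_1|,\dots,|s_k|),\qquad \eps(\cF):=\prod_{i=1}^k\sgn s_i .$$

The input $x$ is {\em generic for $f$} if the numbers $\delta(F)$, $F\in\cK$, are positive and pairwise different. By (R3), the other inputs lie in the zero sets of finitely many nonzero polynomials of degree at most two. At a generic input all flags are proper.

\section{An exact expansion of local robustness}\label{sec:exp}

For a single Heaviside perceptron the inverse problem is easy. The curve equals $1$ until the sphere reaches the separating hyperplane, and then it loses the measure of a cap. The radius at which this happens determines the hyperplane up to a rotation about $x$.

With several faces it is no longer enough to locate such radii. They do not say which faces are incident, and a face $F$ with $p_F\notin F$ is not touched by the sphere of radius $\delta(F)$ at all. We therefore introduce analogues of the cap for whole chains of faces.

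A {\em word} is a finite sequence $w=(h_1,\dots,h_k)$ of positive numbers, possibly empty. It has length $\ell(w)=k$ and Euclidean norm $\|w\|$. For $m\ge k$ define
$$O_w:=\Big\{y\in\bR^k\;\Big|\;1\le\frac{y_1}{h_1}\le\dots\le\frac{y_k}{h_k}\Big\},\qquad
V^m_w(r):=\vol_m\big((O_w\times\bR^{m-k})\cap B_r(0)\big).$$
The empty word gives the volume of the ball (equal to $1$ if $m=0$), and a word of length one gives the volume of a solid cap. Note that $V^m_w(r)=0$ for $r\le\|w\|$.

\begin{theorem}\label{th:indep}
Let $0<R\le\infty$. If a finite linear combination $\sum_w a_wV^d_w$ vanishes on $(0,R)$, then $a_w=0$ for every word with $\|w\|<R$.
\end{theorem}

\bop
{\em Step 1: relations split according to the norm.} The set $O_w\times\bR^{d-k}$ has the form $p+K$, where $p=(w,0)$ and $K$ is a cone with apex $0$. For $r>\|w\|$, polar coordinates about $p$ give
$$V^d_w(r)=\frac1d\int_{K\cap S^{d-1}}\Big(\sqrt{(p\cdot e)^2+r^2-\|w\|^2}-p\cdot e\Big)^d\,de .$$
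The integrand is holomorphic in $r^2-\|w\|^2$ on the right half-plane. So $V^d_w$ is real analytic on $(\|w\|,\infty)$.

Group the terms of the relation by the norms $q_1<q_2<\cdots$ of their words, and suppose $q_1<R$. Just to the right of $q_1$ only the first group can be nonzero. Its sum therefore vanishes there, and by analyticity on all of $(0,\infty)$. Remove this group and repeat. We find that each group with norm less than $R$ sums to zero on $(0,\infty)$.

{\em Step 2: a reflection formula.} Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables with density $\varphi$. For real $t$ put
$$I_w(t):=\P\Big[t\le\frac{\zeta_1}{h_1}\le\dots\le\frac{\zeta_k}{h_k}\Big]
=\int_{0\le\tau_1\le\dots\le\tau_k}\prod_{i=1}^k h_i\varphi\big(h_i(t+\tau_i)\big)\,d\tau ,$$
and $I_\emptyset=1$. The integral is holomorphic in $(t,h_1,\dots,h_k)$ as long as all $h_i^2$ have positive real part. For $t>0$,
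\begin{equation}\label{eq:laplace}
I_w(t)=\Big(\frac{t^2}{2\pi}\Big)^{d/2}\int_0^\infty e^{-t^2r^2/2}\,dV^d_w(r).
\end{equation}
By uniqueness of the Laplace transform and analyticity in $t$, the functions $V^d_w$ on $(0,\infty)$ and the functions $I_w$ on $\bR$ satisfy the same linear relations.

Put $c_v:=\lim_{t\to-\infty}I_v(t)$, so that $c_v=1$ if $\ell(v)\le1$. We claim that
\begin{equation}\label{eq:reflect}
I_w(-t)=\sum_{w=uv}(-1)^{\ell(u)}c_v\,I_u(t),
\end{equation}
where the sum is over all ways to cut $w$ into a prefix $u$ and a suffix $v$, either possibly empty. This is a case of Chen's formula for a composition of paths~\cite{ch}, and it can be checked by induction on $\ell(w)$. Indeed, $\frac{d}{dt}I_{(h,v)}(t)=-h\varphi(ht)I_v(t)$, so the two sides have the same derivative by the inductive hypothesis. Both tend to $c_w$ as $t\to+\infty$.

{\em Step 3: descent.} Fix a finite set of words that is closed under taking prefixes and contains the given words. If the theorem fails, Step 1 gives a nontrivial relation $\sum a_wI_w=0$ among words of this set with a common norm $q$. Choose one with $q$ minimal. Then $q>0$.

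Let $w^*=(u^*,h)$ be a longest word with $a_{w^*}\ne0$. Replace $t$ by $-t$ and apply (\ref{eq:reflect}). In the resulting relation, $I_{u^*}$ has the coefficient $\pm\sum_v a_{u^*v}c_v$. If $a_{u^*v}\neq0$, then $\ell(v)\le1$ and $\|v\|^2=q^2-\|u^*\|^2=h^2$, so $v=(h)$. The coefficient is therefore $\pm a_{w^*}\ne0$. Step 1 now gives a nontrivial relation among words of norm $\|u^*\|<q$, a contradiction.
\eop

For $F\in\cK\cup\{A\}$, let $D_F$ be the set of $y\in\aff F$ such that $p_F+\lambda(y-p_F)\in F$ for all small $\lambda>0$. It is a cone with apex $p_F$, possibly empty. Let $\beta(F)$ be the fraction that it occupies of a ball in $\aff F$ about $p_F$. Thus $\beta(F)=1$ if $p_F$ is in the relative interior of $F$, and $\beta(F)=0$ if $p_F\notin F$.

\begin{theorem}\label{th:expand}
Let $f$ be regular, $x\notin\Gamma_f$, and let $F\in\cK\cup\{A\}$ have dimension $m$. Then for all $r>0$,
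$$\vol_m\big(F\cap B_r(p_F)\big)=\sum_{\cF}(-1)^k\,\eps(\cF)\,\beta(F_k)\,V^m_{w(\cF)}(r),$$
where $\cF=(F_0,\dots,F_k)$ runs over the proper flags from $F$. For $F=A$ the left side is $V(f,x,r)$.
\end{theorem}

\bop
The case $m=0$ is trivial, so let $m\ge1$. For $G\lessdot F$ with $s(F,G)\ne0$, define the {\em shadow} of a set $Y\subset\aff G$ by
$$\Sh_F(Y):=\{p_F+\lambda(y-p_F)\mid y\in Y,\ \lambda\ge1\}.$$
For almost every $y\in\aff F$, the segment $(p_F,y]$ meets the relative boundary of $F$ only by crossing the relative interiors of such faces $G$. It crosses $G$ exactly when $y\in\Sh_F(G)$. There it leaves $F$ if $s(F,G)>0$ and enters $F$ if $s(F,G)<0$. Hence, almost everywhere on $\aff F$,
$$1_F=1_{D_F}-\sum_{G\lessdot F,\ s(F,G)\ne0}\sgn s(F,G)\;1_{\Sh_F(G)} .$$

Taking shadows preserves null sets and linear relations between indicator functions. So we may insert the same identity for each $G$, and continue downwards. This writes $1_F$ as a sum over proper flags, in which the set $\Sh_{F_0}\cdots\Sh_{F_{k-1}}(D_{F_k})$ has the coefficient $(-1)^k\eps(\cF)$.

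Fix a flag with word $w=(h_1,\dots,h_k)$. Use orthonormal coordinates on $\aff F$ with origin $p_F$ and first axes $(\sgn s_i)\nu_i$. Then $p_{F_i}=(h_1,\dots,h_i,0,\dots,0)$, and $D_{F_k}=\{w\}\times C$ for a cone $C\subset\bR^{m-k}$. The innermost shadow replaces the condition $y_k=h_k$ by $1\le y_k/h_k$. The next gives $1\le y_{k-1}/h_{k-1}\le y_k/h_k$, and so on. The final set is $O_w\times C$. By Fubini's theorem, its volume inside the ball is $\beta(F_k)V^m_w(r)$.
\eop

The terms of length one are caps of the kind used in~\cite{ku}, and the longer terms correct for the ways in which faces meet. By Theorem~\ref{th:indep}, the curve determines the total coefficient of each word.

\section{Determination of deep ReLU decision boundaries}\label{sec:deep}

We first show that the expansion applies to almost every network. A {\em pattern} is a vector $\sigma\in\{-,0,+\}^n$ with $\sigma_n=0$. Put $Z(\sigma):=\{j\mid\sigma_j=0\}$. Let $z_j^\sigma$ be the affine function obtained from $z_j$ by replacing $\rho$ with the identity at the units with sign $+$, and with zero at the others. Induction on $j$ shows that
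$$C_\sigma:=\{y\mid\sgn z_j(y)=\sigma_j\text{ for all }j\}=\{y\mid\sgn z^\sigma_j(y)=\sigma_j\text{ for all }j\}.$$
So the {\em cell} $C_\sigma$ is a relatively open convex subset of
$$E_\sigma:=\{y\mid z_j^\sigma(y)=0\text{ for all }j\in Z(\sigma)\}.$$
We call the network {\em nondegenerate} if
\begin{itemize}
\item[(N1)] for each nonempty cell $C_\sigma$, the gradients of $z_j^\sigma$, $j\in Z(\sigma)$, are linearly independent, and
\item[(N2)] $E_\sigma\ne E_\tau$ for any two different nonempty cells $C_\sigma$, $C_\tau$.
\end{itemize}
Transversality conditions such as (N1), and the cubical local structure that follows from them, are known from Grigsby and Lindsey~\cite{gr} and Masden~\cite{ma}. We also need the global condition (N2), and we prove the whole statement.

\begin{theorem}\label{th:struct}
For every architecture, almost every choice of weights and biases gives a nondegenerate network. The I/O function of a nondegenerate network is regular, and its faces are the closures of the nonempty cells.
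\end{theorem}

\bop
Let $b=(b_1,\dots,b_n)$ be the biases. Then
$$z_j^\sigma(y)=g_j^\sigma\cdot y+b_j+\sum_{i<j}\pi^\sigma_{ji}b_i ,$$
where $g_j^\sigma$ and $\pi_{ji}^\sigma$ depend only on the weights. Here $\pi^\sigma_{ji}$ is the sum of the products of weights along the paths from $i$ to $j$ on which all units except possibly $j$ have sign $+$. In particular, $\pi^\sigma_{ji}=0$ unless $\sigma_i=+$.

Discard the weights at which one of the nonzero polynomials among the $\pi^\sigma_{ni}$ vanishes, and fix any other weights. The vectors $g_j^\sigma$, indexed by the pairs $(j,\sigma)$, satisfy only finitely many linear relations of minimal support, up to scaling. For each such relation, the same combination of the $z_j^\sigma$ is independent of $y$ and is a linear form in $b$. Discard the biases at which one of the nonzero forms obtained in this way vanishes. For the remaining biases:
\begin{itemize}
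\item[$(*)$] if such a combination vanishes at one point $y$, then it vanishes identically in $y$ and $b$.
\end{itemize}
We show that (N1) and (N2) follow. The degenerate parameters form a semialgebraic set, so Fubini's theorem then shows that it is null.

Suppose that (N1) fails for $\sigma$, and take a relation $\sum_{j\in Z(\sigma)}\lambda_jg_j^\sigma=0$ of minimal support. The function $\sum\lambda_jz_j^\sigma$ vanishes on $C_\sigma$. But for $j\in Z(\sigma)$ it contains $b_j$ with the coefficient $\lambda_j$. This contradicts $(*)$.

Suppose that (N2) fails for $\sigma\ne\tau$. For $j\in Z(\tau)$, the function $z_j^\tau$ vanishes on $E_\sigma$, so
$$z_j^\tau=\sum_{i\in Z(\sigma)}\lambda_iz_i^\sigma .$$
By (N1), the corresponding relation between gradients has minimal support. So the identity holds for all $b$. The last bias that occurs on the left is $b_j$, and the last one on the right has its index in $Z(\sigma)$. Hence $Z(\tau)\subset Z(\sigma)$, and by symmetry the two sets are equal.

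Now take $j=n$. Comparing the coefficients of $b_i$ for $i\in Z(\sigma)$ gives $\lambda_n=1$ and $\lambda_i=0$ otherwise. Thus $\pi_{ni}^\tau=\pi_{ni}^\sigma$ for all $i<n$. Since $g_n^\sigma\ne0$, every hidden layer has a unit with sign $+$ in $\sigma$. The layers are fully connected, so by the choice of weights $\pi_{ni}^\sigma\ne0$ exactly when $\sigma_i=+$. The same holds for $\tau$. Hence $\sigma=\tau$, a contradiction.

It remains to derive regularity from nondegeneracy. Let $y_0\in C_\sigma$. Near $y_0$ the units outside $Z(\sigma)$ keep their signs, so there are constants $c_{ji}$ with
$$z_j=z_j^\sigma+\sum_{i\in Z(\sigma),\ i<j}c_{ji}\,\rho(z_i),\qquad j\in Z(\sigma).$$
This system is triangular. By (N1), all sufficiently small values of $(z_j)_{j\in Z(\sigma)}$ are therefore attained in any given neighborhood of $y_0$.

Write $\sigma\le\tau$ if $\sigma$ arises from $\tau$ by replacing some signs with zeros. We have shown that $C_\sigma\subset\overline{C_\tau}$ whenever $\sigma\le\tau$. By continuity, $\overline{C_\tau}=\bigcup_{\sigma\le\tau}C_\sigma$, and $z_j=z_j^\tau$ on this polyhedron. So its cells are the sets on which a prescribed collection of its defining inequalities is tight and the rest are strict. When nonempty, these are the relative interiors of its faces.

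The faces that contain a nonempty cell $C_\sigma$ thus correspond to all assignments of $-,0,+$ to $Z(\sigma)\setminus\{n\}$. The codimension of such a face is one plus the number of zeros assigned. The facets and $(d-2)$-faces among them are therefore incident like the vertices and edges of a cube. Moreover, near a relative interior point of a facet, $z_n$ is a nonconstant affine function. This gives (R1) and (R2), and (R3) is (N2).
\eop

We now compare a regular classifier $f$ at $x$ with a regular classifier $g$ at $x'$. Objects that belong to $g$ carry primes. Let $\cK_R$ be the set of faces of $f$ that meet $B_R(x)$, with $\cK_\infty=\cK$. An {\em isomorphism} $\cK_R\to\cK'_R$ is a bijection $F\mapsto F'$ that preserves dimension and preserves inclusion in both directions. We extend it by $A\mapsto A'$.

For faces $F\subset G$, let $T(G,F)$ be the polyhedron in $\aff G$ defined by the inequalities of those $H\lessdot G$ that contain $F$. It is the tangent cone of $G$ along $F$. The {\em corner at $F$} consists of these cones and of the normals $\nu(A,G)$ of the facets $G\supset F$. An isometry {\em matches the corners} at $F$ and $F'$ if it maps each $T(G,F)$ onto $T(G',F')$ and its linear part maps each of these normals to $\nu(A',G')$.

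\begin{theorem}\label{th:local}
Let $f$ and $g$ be regular, let $x$ be generic for $f$ and $x'$ generic for $g$, and let $0<R\le\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] $\cR(f,x,r)=\cR(g,x',r)$ for all $r\in(0,R)$.
\item[(ii)] There is an isomorphism $\cK_R\to\cK_R'$ with $s(F,G)=s(F',G')$ for all $G\lessdot F$ in $\cK_R\cup\{A\}$.
\item[(iii)] There is an isomorphism $\cK_R\to\cK_R'$ such that, for each $F\in\cK_R$, some isometry $U_F$ with $U_Fx=x'$ matches the corners at $F$ and $F'$.
\end{itemize}
\end{theorem}

\bop
Translate so that $x=x'=0$, and write $B_r=B_r(0)$. Call $F\in\cK\cup\{A\}$ {\em critical} if $p_F\in F$. By genericity, $p_F$ then lies in the relative interior of $F$. So $\beta(F)$ is $1$ for critical $F$ and $0$ otherwise. The point of a face $F$ nearest to $0$ lies in the relative interior of some face $F^*\subset F$, and it equals $p_{F^*}$. Hence
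\begin{equation}\label{eq:meet}
F\in\cK_R\iff F\text{ contains a critical face }F^*\text{ with }\delta(F^*)<R .
\end{equation}

(i)$\Rightarrow$(ii). Call a flag from $A$ {\em recorded} if its last member $F_k$ is critical and $\delta(F_k)<R$. The prefixes of the word of a flag from $A$ have the norms $\delta(F_0),\dots,\delta(F_k)$. By genericity, different flags from $A$ have different words. Theorems~\ref{th:indep} and~\ref{th:expand} therefore give a bijection between the recorded flags of $f$ and of $g$ that preserves words and signs.

By (\ref{eq:meet}), the faces that occur in recorded flags are exactly those of $\cK_R$, and any two nested faces of $\cK_R$ occur in a common recorded flag. For $F\in\cK_R$, let $F'$ be the unique face of $g$ with $\delta(F')=\delta(F)$. This defines an isomorphism, which induces the bijection of recorded flags and preserves the absolute values of the heights.

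To recover the signs of the heights, let $\cF$ be any flag from $A$ that ends at a face $F\in\cK_R$, critical or not. Let $m=\dim F$ and $\delta(F)<r<R$. Apply Theorem~\ref{th:expand} to $F$ with the radius $\sqrt{r^2-\delta(F)^2}$, and multiply by $\eps(\cF)$. Every nonzero term comes from a recorded flag that extends $\cF$, and it is determined by the word and sign of that flag. The same holds for $\cF'$. Hence
\begin{equation}\label{eq:facevol}
\eps(\cF)\vol_m(F\cap B_r)=\eps(\cF')\vol_m(F'\cap B_r).
\end{equation}
Since $F$ meets $B_R$, the volume on the left is positive for some such $r$. So $\eps(\cF)=\eps(\cF')$. Applying this to a flag that ends with $F\gtrdot G$, and to the same flag without $G$, gives $\sgn s(F,G)=\sgn s(F',G')$.

(ii)$\Rightarrow$(i). We claim that $F\in\cK_R$ is critical if and only if $s(F,G)>0$ for all $G\lessdot F$ in $\cK_R$. Necessity is clear. If $F$ is not critical, join a relative interior point of $F$ in $B_R$ to $p_F$. The segment stays in $B_R$ and leaves $F$ through some $G\lessdot F$. Then $G\in\cK_R$ and $s(F,G)<0$, which proves the claim.

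So the isomorphism preserves recorded flags, together with their words and signs. Only recorded flags contribute to the expansion of $V(f,x,r)$ for $r<R$, and (i) follows.

(ii)$\Rightarrow$(iii). Fix $F\in\cK_R$ and a flag from $A$ to $F$. Choose an orthogonal map $U_F$ that sends its frame to the frame of the corresponding flag of $g$. We claim that $U_F$ does the same for every flag from $A$ to $F$. By (R2) and (P1), these flags are connected by changes of one member. So it suffices to pass from a flag $\cF$ to a flag $\tilde\cF$ that differs from it only in the member with index $i$, where $0<i<k$.

The two frames differ only in the positions $i$ and $i+1$. The pairs $(\nu_i,\nu_{i+1})$ and $(\tilde\nu_i,\tilde\nu_{i+1})$ are orthonormal bases of the plane parallel to $F_{i-1}$ and orthogonal to $F_{i+1}$. Near a relative interior point of $F_{i+1}$, the set $F_{i-1}$ is the product of $\aff F_{i+1}$ with a sector in this plane. The two sides of the sector come from $F_i$ and $\tilde F_i$, and its angle $\alpha$ may exceed $\pi$ if $i=1$. In coordinates in which the sector consists of the polar angles from $0$ to $\alpha$,
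$$\nu_i=(0,-1),\quad \nu_{i+1}=(-1,0),\quad \tilde\nu_i=(-\sin\alpha,\cos\alpha),\quad \tilde\nu_{i+1}=(-\cos\alpha,-\sin\alpha).$$
So the two bases have opposite orientations. In addition,
$$s_i\nu_i+s_{i+1}\nu_{i+1}=p_{F_{i+1}}-p_{F_{i-1}}=\tilde s_i\tilde\nu_i+\tilde s_{i+1}\tilde\nu_{i+1}\ne0 .$$
The change of coordinates is therefore the unique orthogonal $2\times2$ matrix with determinant $-1$ that sends $(s_i,s_{i+1})$ to $(\tilde s_i,\tilde s_{i+1})$. By (ii), the same matrix relates the corresponding frames of $g$. This proves the claim.

Thus $U_F\nu(G,H)=\nu(G',H')$ whenever $F\subset H\lessdot G$. By (ii) and (\ref{eq:describe}), $U_F$ matches the corners.

(iii)$\Rightarrow$(ii). For $G\lessdot F$, the map $U_G$ fixes $0$ and sends $\aff F$, $\aff G$ and $\nu(F,G)$ to their primed counterparts. So it preserves $s(F,G)$.
\eop

Theorem~\ref{th:local} says exactly what perturbations of size less than $R$ reveal. For example, they give the number of faces of each dimension that meet the ball. By (\ref{eq:facevol}) they also give the area of the boundary inside it, a local form of the boundary volume studied in~\cite{bu}.

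For finite $R$, a single isometry need not match all corners of a connected piece of the boundary. Let $A\subset\bR^3$ be bounded by three planes. Suppose that the second meets the other two inside the ball, while the first and third cut off disjoint closed caps. Turning the third plane slightly about the normal to the second through $x$ changes its angle with the first. By inclusion--exclusion, it does not change the curve on $(0,R)$. Our main theorem shows that this freedom disappears when all radii are known.

\begin{theorem}\label{th:main}
Let $f$ and $g$ be the I/O functions of nondegenerate ReLU networks on $\bR^d$ with any two architectures or, more generally, any regular classifiers. Let $x$ be generic for $f$ and $x'$ generic for $g$. Then
$$\cR(f,x,r)=\cR(g,x',r)\quad\text{for all }r>0$$
if and only if the connected components of $\Gamma_f$ and $\Gamma_g$ can be paired so that each is mapped onto its partner by an isometry of $\bR^d$ that sends $x$ to $x'$ and the side facing $A$ to the side facing $A'$.
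\end{theorem}

\bop
Again let $x=x'=0$. Suppose that such isometries exist. By (R3), a facet $F$ is the closure of the interior, in $\aff F$, of the intersection of its component with $\aff F$. So the isometries map facets to facets, and hence faces to faces. They preserve signed heights, and Theorem~\ref{th:local} with $R=\infty$ shows that the curves agree.

Conversely, suppose that the curves agree, and take the isomorphism and the maps $U_F$ constructed in the proof of Theorem~\ref{th:local}. Two faces lie in the same component exactly when they are linked by a sequence of inclusions. So the isomorphism pairs the components. Fix one component. By (P2), all its minimal faces are translates of one subspace $\Lambda$.

Let $F$ and $\tilde F$ be different minimal faces with $F,\tilde F\lessdot G$ for a face $G$. Then $G$ is the slab between them, so $\nu(G,\tilde F)=-\nu(G,F)$. For the same reason, $\nu(G',\tilde F')=-\nu(G',F')$. Hence $U_F$ and $U_{\tilde F}$ agree on $\nu(G,F)$. They also agree on the frame of any flag from $A$ to $G$. These vectors together span $\Lambda^\perp$.

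By (P2), any two minimal faces of the component are joined by a sequence of such pairs. So the maps $U_F$ of all its minimal faces agree on $\Lambda^\perp$. Let $U$ be one of them. Every face $H$ of the component contains a minimal face, and every normal $\nu(G,H)$ lies in $\Lambda^\perp$. Therefore $U\nu(G,H)=\nu(G',H')$ for all $H$ in the component and all $G\gtrdot H$, including $G=A$. The signed heights agree, so (\ref{eq:describe}) gives $UH=H'$ for every face of the component.
\eop

Some condition on the inputs is necessary. Inscribe in a circle about $x$ a rectangle with sides $a,b,a,b$, where $a\ne b$, and a kite with sides $a,a,b,b$. Both consist of the same four triangles with apex $x$, so they have the same curve, but they are not congruent. For the competitor $g$, however, genericity can be replaced by a bound on the number of faces.

\begin{corollary}\label{co:conn}
Let $f$ be regular with a connected decision boundary, and let $x$ be generic for $f$. Let $g$ be regular and have the same curve at $x'\notin\Gamma_g$. If $x'$ is generic for $g$, or if $g$ has at most as many faces as $f$, then some isometry maps $x$ to $x'$ and $A$ onto $A'$.
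\end{corollary}

\bop
By Theorems~\ref{th:indep} and~\ref{th:expand}, the word of each recorded flag of $f$ (for $R=\infty$) is the word of a proper flag from $A'$. So each of the $|\cK|$ different positive numbers $\delta(F)$ is the distance from $x'$ to the affine hull of a face of $g$. If $|\cK'|\le|\cK|$, this makes $x'$ generic. In both cases Theorem~\ref{th:main} applies, and the boundary and the input determine $A$.
\eop

A nonempty boundary is connected if one class is convex and is not a slab. It is also connected for a nondegenerate shallow network whose hidden weight vectors are linearly independent. Indeed, $z_n$ is then nondecreasing along all directions of a $d$-dimensional convex cone, so the boundary is the graph of a Lipschitz function. In the language of~\cite{mty}, the corollary shows that a convex polytope with a generic interior origin is determined up to an orthogonal map by its dual volumes of orders $1,2,\dots$, among polytopes with no more faces that contain the origin in their interiors.

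Finitely many numbers can replace the curve if the noise is Gaussian. Let $\zeta$ be a standard normal vector in $\bR^d$, and put
$$\cG(f,x,t):=\P[f(x+\zeta/t)=f(x)].$$
This is the transform (\ref{eq:laplace}) of $V(f,x,\cdot)$. The next proof uses the dimension count of Sontag~\cite{so}.

\begin{corollary}\label{co:finite}
Let $f$ be regular and $x$ generic for $f$. Fix an architecture with $W$ weights and biases. For almost all $(t_0,\dots,t_W)\in(0,\infty)^{W+1}$, the following holds. If $g$ is computed by a nondegenerate network of this architecture, $x'$ is generic for $g$, and
$$\cG(f,x,t_i)=\cG(g,x',t_i)\quad\text{for }i=0,\dots,W,$$
then the two robustness curves coincide, and so the boundaries are related as in Theorem~\ref{th:main}.
\end{corollary}

\bop
Absorb $x'$ into the first-layer biases, so that $x'=0$, and let $\theta\in\bR^W$ be the parameters of $g$. By Theorem~\ref{th:expand}, $\cG(g,0,t)$ is a signed sum of functions $I_w(t)$, indexed by chains of patterns. There are only finitely many possible signed lists of chains, so we may fix one.

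The letters of its words are square roots of differences of squared distances from $0$ to the subspaces $E_\sigma$ (or to $\bR^d$). They are analytic in $\theta$ on the open set $\Omega$ where the equations of each of these subspaces are independent and the differences are positive. Subtracting $\cG(f,x,t)$ from the signed sum gives an analytic function $\Psi(\theta,t)$ on $\Omega\times(0,\infty)$. If $\Psi(\theta,\cdot)\equiv0$ at the parameters of $g$, the curves coincide by uniqueness of the Laplace transform. Remove from $\Omega$ the relatively closed set where $\Psi(\theta,\cdot)\equiv0$.

Let $M\subset\Omega$ be a connected analytic submanifold. Evaluating at one point of $M$ shows that $\Psi(\cdot,t)\not\equiv0$ on $M$ for all but countably many $t$. For such $t$, its zeros on $M$ are covered by countably many connected analytic submanifolds of smaller dimension, and there are none if $\dim M=0$. Start from the components of $\Omega$ and apply this $W+1$ times. The functions $\Psi(\cdot,t_i)$ then have no common zero in $\Omega$, provided that each $t_i$ avoids a countable set depending on the earlier ones. The tuples for which there is a common zero form a $\sigma$-compact set, which is null by Fubini's theorem.
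\eop

The noise levels $1/t_i$ may be drawn from an arbitrarily small interval. Finally, a few more inputs remove the isometries altogether.

\begin{corollary}\label{co:inputs}
Let $f$ be regular. For almost all $(x_0,\dots,x_d)\in(\bR^d)^{d+1}$, the following holds. If $g$ is regular, all $x_i$ are generic for $g$, and $f$ and $g$ have the same curve at each $x_i$, then $\Gamma_g=\Gamma_f$. Hence $g=f$ or $g=1-f$ off the boundary.
\end{corollary}

\bop
We may assume that the $x_i$ are affinely independent and generic for $f$. Let $\mathcal L$ be the finite set of affine functions with unit gradient that vanish on a facet of $f$. Take $l_0,\dots,l_d\in\mathcal L$, not all equal, and consider the affine function with the value $l_i(x_i)$ at $x_i$ for each $i$. The squared norm of its gradient is a rational function of $(x_0,\dots,x_d)$. It is unbounded as the $x_i$ approach a point where the $l_i$ do not all agree. So for almost all tuples of inputs it differs from $1$, for every such choice of the $l_i$.

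Let $l$ be an affine function with unit gradient that vanishes on a facet of $g$. By Theorem~\ref{th:local} at $x_i$, we have $l(x_i)=l_i(x_i)$ for some $l_i\in\mathcal L$. Hence all $l_i$ are equal, and $l\in\mathcal L$.

The isomorphism obtained at $x_0$ preserves $\delta$, so by genericity $\aff F'=\aff F$ for every facet. Any other face lies in two faces of dimension one higher, and by (R3) its affine hull is the intersection of theirs. By induction, $\aff F'=\aff F$ and $p_{F'}=p_F$ for all faces. The signed heights agree and are nonzero, so the normals agree as well. Then (\ref{eq:describe}) gives $F'=F$.
\eop

The number $d+1$ cannot be lowered. Any $d$ inputs lie in a hyperplane, and the mirror image of $f$ in this hyperplane has the same curves at all of them.

\section{Conclusion}\label{sec:concl}

We treated local robustness as data about a network and determined what these data contain. For nondegenerate ReLU networks at generic inputs, the curve up to a radius $R$ is equivalent to the incidences and corners of the faces within that radius. The whole curve is equivalent to the components of the decision boundary, with their sides, up to orthogonal transformations about the input. So although the lower bound in~\cite{ku} depends only on one distance, the dimension and the number of units, the exact curve distinguishes any two such classifiers whose boundaries are connected and not congruent.

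These are uniqueness theorems for exact probabilities. We have proved no stability estimate. Distant faces contribute exponentially little at small Gaussian noise levels, so Corollary~\ref{co:finite} should not be read as a practical method of extracting a model. Networks with shared or absent weights, such as convolutional ones, form null sets of parameters, and our results cover them only when their I/O functions are regular. We leave open how many noisy evaluations are needed to recover the nearby corners to a given accuracy, and what ambiguities arise for classifiers that are not regular.

\begin{thebibliography}{99}

\bibitem{bi} G. Bianchi. The covariogram determines three-dimensional convex polytopes. {\em Adv. Math.} 220, 2009.

\bibitem{bu} M. Burfitt, J. Brodzki, P. D{\l}otko. Understanding the geometry of deep learning with decision boundary volume. arXiv:2603.14768, 2026.

\bibitem{ca} N. Carlini, J. Ch\'avez-Saab, A. Hambitzer, F. Rodr\'iguez-Henr\'iquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. {\em EUROCRYPT}, 2025.

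\bibitem{ch} K.-T. Chen. Iterated path integrals. {\em Bull. Amer. Math. Soc.} 83, 1977.

\bibitem{co} J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. {\em ICML}, 2019.

\bibitem{de} M. Deneufch\^atel, G. H. E. Duchamp, Hoang Ngoc Minh, A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497, 2011.

\bibitem{fa} A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard. Robustness of classifiers: from adversarial to random noise. arXiv:1608.08967, 2016.

\bibitem{gl} N. Gravin, J. Lasserre, D. Pasechnik, S. Robins. The inverse moment problem for convex polytopes. arXiv:1106.5723, 2011.

\bibitem{gr} J. E. Grigsby, K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. {\em SIAM J. Appl. Algebra Geom.} 6, 2022.

\bibitem{kyz} J. Kim, V. Yaskin, A. Zvavitch. Distribution functions of sections and projections of convex bodies. arXiv:1512.07289, 2015.

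\bibitem{ku} V. K\r{u}rkov\'a. Theoretical lower bounds on the robustness of deep ReLU networks. arXiv:2602.18674, 2026.

\bibitem{lh} M. Levene, M. Harris. Robustness of neural networks to random noise perturbations of their inputs. arXiv:2606.31581, 2026.

\bibitem{ma} M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.

\bibitem{ms} P. McMullen, E. Schulte. {\em Abstract Regular Polytopes}. Cambridge University Press, 2002.

\bibitem{mhk} T. Miwa, A. J. Hayter, S. Kuriki. The evaluation of general non-centred orthant probabilities. {\em J. R. Stat. Soc. B} 65, 2003.

\bibitem{mty} S. Myroshnychenko, K. Tatarko, V. Yaskin. Unique determination of ellipsoids by their dual volumes and the moment problem. arXiv:2007.08079, 2020.

\bibitem{rk} D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. {\em ICML}, 2020.

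\bibitem{sc} A. Schrijver. {\em Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{so} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. {\em J. Nonlinear Sci.} 12, 2002.

\bibitem{sz} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, R. Fergus. Intriguing properties of neural networks. {\em ICLR}, 2014.

\bibitem{wa} P. Waksman. Plane polygons and a conjecture of Blaschke's. {\em Adv. Appl. Probab.} 17, 1985.

\end{thebibliography}

\end{document}
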